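# Estimating Mixing Times at Arbitrary Relative Precision: A Threshold at ℓ²

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral gap $\gamma$ of a reversible Markov chain determines its mixing time only up to a factor of order $\log(1/\pi_\star)$, where $\pi_\star$ is the smallest stationary probability. We ask when the mixing time itself can be estimated from one trajectory at the cost of estimating the gap. For an irreducible reversible chain on a known set of $d$ states and each fixed $2\le p\le\infty$, we estimate the continuous-time $\ell^p$ mixing time to relative error $\varepsilon$ from $\tilde O(t_{\rm hit}/\varepsilon^2)$ transitions. Here $t_{\rm hit}\le 2/(\pi_\star\gamma)$ is the maximal hitting time. This covers the chi-square and uniform mixing times. A fully empirical stopping rule attains the same rate, and any rule valid for all reversible chains needs $\Omega(t_{\rm hit})$ transitions on each of them, from some initial state. Both hypotheses are necessary. For each $1\le p<2$, a small constant relative error requires $d^{1+\Omega(1)}$ transitions on symmetric chains with $t_{\rm hit}=O(d)$, and the same holds for $p\ge2$ on nonreversible chains. The estimator multiplies logarithmically many independent lagged count matrices. Its error is controlled by Sağlam's inequality for symmetric nonnegative matrices.

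## 1 Introduction

A main reason to estimate a spectral gap from data is to learn how long a chain must run before it is close to equilibrium. The gap answers this question only in part. The mixing time lies between constant multiples of $1/\gamma$ and $\log(1/\pi_\star)/\gamma$. In the chi-square distance, the cycle attains the first order and the complete graph attains the second. Greater precision for the gap does not narrow this interval.

Hsu et al. [7] estimated the absolute gap of a reversible chain to relative error $\varepsilon$ at the rate $\tilde O((\pi_\star\gamma\varepsilon^2)^{-1})$, where the tilde hides logarithms. Wolfer and Kontorovich [14, 15] treated Paulin's pseudo-spectral gap $\gamma_{\rm ps}$ [11] of nonreversible chains, and [10] obtained the corresponding minimax rate at every precision. The closest work on the mixing time itself is by Wolfer [13]. It estimates a contraction coefficient that determines the total variation mixing time up to a constant factor. Its worst-case sample bound has an additional factor $d$; see [15, Section 1.4.3].

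We show that, for reversible chains, the $\ell^p$ mixing times with $p\ge2$ can be estimated to arbitrary relative precision at no polynomial extra cost, and that those with $p<2$ cannot. For reversible chains, all the mixing times with $p>1$ agree up to constant factors [5]. The threshold at $p=2$ therefore appears only at fine precision. Reversibility, which is not needed for the minimax rate in [10], is also essential here.

The relative Laplacian comparison of [10] is not by itself suited to this problem, since chains with comparable Dirichlet forms can have uniform mixing times of different orders [6]. We instead estimate the transition density at time $t$ by a product of about $\log n$ independent estimates at a shorter lag. A fluctuation in one factor is weighted by the size of the density before it and after it. For $p\ge2$, an inequality of Sağlam [12] shows that the logarithm of this size lies below a chord. All fluctuations are then small relative to the density at the final time. For $p<2$ the chord bound fails, and an edge too rare to be observed can delay mixing.

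Lagged counts come from [7, 14]. As in [10], we split their error into an occupation term and a martingale term and use positivity in both. Martingale expansions of independent matrix products appear in [8].

We now give the model and results. Let $P$ be an irreducible transition matrix on the known set $[d]$, $d\ge2$, with stationary law $\pi$. Norms $\|\cdot\|_p$ and inner products are taken with respect to $\pi$, and $q$ is the conjugate exponent of $p$. Put $H_t=e^{t(P-I)}$ and $h_t(x,y)=H_t(x,y)/\pi_y$, and define

$$\Delta_p(t)=\max_x\|h_t(x,\cdot)-1\|_p,\qquad M_p(t)=\max_x\|h_t(x,\cdot)\|_p .$$

Fix $0<\xi<1$. The $\ell^p$ mixing time is

$$t_p=t_p(\xi)=\inf\{t\ge0:\Delta_p(t)\le\xi\}.$$

The cases $p=1,2,\infty$ are the total variation, chi-square and uniform mixing times. Let $T_y$ be the hitting time of $y$ and $t_{\rm hit}=\max_{x,y}\mathbb E_xT_y$, which is the same in discrete and continuous time. For reversible $P$, let $\gamma$ be the smallest nonzero eigenvalue of $I-P$.

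We observe a discrete trajectory $X_0,\dots,X_n$ of $P$. Estimators may be randomized. Throughout, $0<\varepsilon,\delta<1/2$.

**Theorem 1 (Upper bound).** *Let $2\le p\le\infty$. There is an estimator $\hat t_p$ such that, for every irreducible reversible $P$ and every initial law,*

$$n\ge \frac{C_{p,\xi}\,t_{\rm hit}}{\varepsilon^2}\log^3\frac n\delta\quad\Longrightarrow\quad\mathbb P\big(|\hat t_p-t_p|>\varepsilon t_p\big)\le\delta. \tag{1}$$

*Besides the trajectory, the estimator uses only $d,p,\xi$ and $\delta$.*

Since $t_{\rm hit}\le2/(\pi_\star\gamma)$, this is within logarithmic factors of the minimax rate for the gap, and it can be much smaller. On the cycle, $t_{\rm hit}$ has order $d^2$ and $1/(\pi_\star\gamma)$ has order $d^3$. Continuous time avoids rounding and periodicity in the definition of $t_p$. For lazy chains, the discrete-time uniform mixing time differs from $t_\infty$ by at most an additive logarithm; see (17).

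**Theorem 2 (Stopping rule and optimality).** *Let $2\le p\le\infty$.*

*(a) There is a stopping rule, using only $d,p,\xi,\varepsilon,\delta$, that returns $t_p$ to relative error $\varepsilon$ with probability at least $1-\delta$, for every irreducible reversible chain and initial law. With probability at least $1-\delta$ it observes $\tilde O(t_{\rm hit}/\varepsilon^2)$ transitions.*

*(b) Suppose that, for every irreducible reversible chain on $[d]$ and every initial state, a procedure stops almost surely with a finite output that is at least $t_p/2$ with probability at least $0.9$. Then on each such chain, from some initial state, it observes at least $t_{\rm hit}/2$ transitions with probability at least $0.4$.*

*(c) Let $0<a\le1/2$ and $0<s\le1/15$. On two-state chains with $\pi_\star=a$ and $\gamma\ge s$, which have $t_{\rm hit}\le1/(as)$, relative error $\varepsilon$ with probability $2/3$ requires $n>1/(2048\,as\varepsilon^2)$.*

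Because $t_1\le t_2$, part (a) also certifies an upper bound on the total variation mixing time.

Call a class of chains *hard for $t_p$* if there is $c>0$ with the following property. For infinitely many $d$, no estimator using at most $d^{1+c}$ transitions has relative error at most $c$ with probability $2/3$ on all $d$-state members of the class and all initial states.

**Theorem 3 (Necessity of the hypotheses).**

*(a) For each $1\le p<2$ there is $g>0$ such that symmetric transition matrices with $\gamma\ge g$ are hard for $t_p$.*

*(b) For each $2\le p\le\infty$ there is $C$ such that doubly stochastic matrices with $t_{\rm hit}\le Cd$ and $\gamma_{\rm ps}\ge1/(C\log d)$ are hard for $t_p$.*

In both classes the stationary law is uniform, and a bound of the form (1) would give $\tilde O(d)$ transitions at constant precision.

Section 2 defines the estimator and proves the deterministic estimates. Section 3 analyzes the random product and proves Theorem 1. Sections 4 and 5 prove Theorems 2 and 3. Appendix A gives a short direct proof of the form of Sağlam's inequality that we use.

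## 2 The estimator and the decay of densities

In Sections 2 and 3, $P$ is reversible. We use standard consequences of the spectral theorem and of the identities $\int_0^\infty(h_s(x,x)-1)\,ds=\mathbb E_\pi T_x$ and $\mathbb E_xT_y=\int_0^\infty(h_s(y,y)-h_s(x,y))\,ds$; see [1, Chapters 2–4]. The function $s\mapsto h_s(x,x)$ is decreasing, and

$$\Delta_\infty(t)=\max_xh_t(x,x)-1=\Delta_2(t/2)^2,\qquad e^{-\gamma t}\le\Delta_p(t)\le\min\Big\{\frac{e^{-\gamma t}}{\pi_\star},\frac{t_{\rm hit}}t\Big\}, \tag{2}$$

$$\frac1\gamma\le t_{\rm hit}\le\frac2{\pi_\star\gamma},\qquad d\le\frac1{\pi_\star}\le2t_{\rm hit}. \tag{3}$$

In particular, $\gamma^{-1}\log(1/\xi)\le t_p\le t_{\rm hit}/\xi$. Also $t_\infty(\xi)=2t_2(\sqrt\xi)$, so it suffices to prove Theorem 1 for finite $p$. We assume $2\le p<\infty$ until the proof of that theorem is complete. Constants $C_p,c_p>0$ depend only on $p$ and may change between occurrences.

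Run the observed trajectory with an independent rate-one Poisson clock. This gives a path $(Y_s)$ with semigroup $H_t$. It is available up to time $n/2$, except with probability $e^{-n/6}$. Set

$$m=\lceil\log(n/\delta)\rceil+1,\qquad R=32m+1,\qquad L=\frac n{6mR}.$$

Cut $[0,n/2]$ into $mR$ intervals of length $3L$ and discard the first third of each. Arrange the remaining segments into $R$ groups of $m$.

To estimate $h_t$, put $\tau=t/m$ and $N=\lfloor L/\tau\rfloor$. For a segment $(Y_s)_{0\le s\le2L}$, form the matrix

$$F(u,v)=\frac1{N\tau}\int_0^{N\tau}\mathbf 1\{Y_s=u,\ Y_{s+\tau}=v\}\,ds. \tag{4}$$

Average the row sum $\sum_vF(u,v)$ within each group, and let $\hat\pi_u$ be the median of the $R$ averages. With $\hat D=\operatorname{diag}(\hat\pi)$, a group with matrices $F_1,\dots,F_m$ gives the product

$$\hat D^{-1}F_1\hat D^{-1}F_2\cdots\hat D^{-1}F_m\hat D^{-1}. \tag{5}$$

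Let $\hat h_t$ be the entrywise median of these $R$ products. If the data run out, if $N=0$, or if some $\hat\pi_u=0$, set $\hat h_t=0$ and take $\hat\pi$ uniform. Define

$$\hat\Delta_p(t)=\max_x\Big(\sum_y\hat\pi_y|\hat h_t(x,y)-1|^p\Big)^{1/p}.$$

Compute this quantity, with $\delta/n^2$ in place of $\delta$, at the times $t=k/n$, $1\le k\le n^2$. The estimator $\hat t_p$ is the first such time with $\hat\Delta_p(t)\le\xi$, or $n$ if there is none.

Sağlam [12, Theorem 1.3] proved that $(v^{\mathsf T}S^ku)^j\ge(v^{\mathsf T}S^ju)^k$ whenever $S$ is symmetric and entrywise nonnegative, $u,v$ are nonnegative Euclidean unit vectors, and $k\ge j\ge1$ have the same parity. We need the following form.

**Lemma 1 (Sağlam's inequality).** *If $u,v\ge0$ and $\|u\|_2\|v\|_2\le1$, then $\langle u,H_sv\rangle\le\langle u,H_tv\rangle^{s/t}$ for $0<s\le t$.*

*Proof.* For unit vectors and rational $s/t$, apply the cited theorem to even powers of $\operatorname{diag}(\pi)^{1/2}H_\alpha\operatorname{diag}(\pi)^{-1/2}$, with a suitable $\alpha$. Continuity gives all ratios. Multiplying $u$ by $\theta\le1$ preserves the inequality because $\theta\le\theta^{s/t}$. $\square$

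For a lag $\tau$, define

$$K=\max_x\frac1\tau\int_0^\tau h_s(x,x)\,ds .$$

The facts above give

$$1\le M_\infty(\tau)\le K\le\min\{1/\pi_\star,\ 1+t_{\rm hit}/\tau\}. \tag{6}$$

**Lemma 2 (Chord bound).** *Suppose $m-1\ge\log(1/\pi_\star)$, and define $\rho>0$ by $M_p(m\tau)=K^{1/q}\rho^{m-1}$. Then $1/e\le\rho\le1$ and*

$$M_p(l\tau)\le K^{1/q}\rho^{\,l-1}\qquad(1\le l\le m). \tag{7}$$

*Proof.* The operator $S=H_{\tau/2}$ satisfies $\|S\|_{2\to2}\le1$ and $\|S\|_{1\to2}^2=M_\infty(\tau)\le K$. Since $q\le2$, Riesz–Thorin interpolation gives $\|S\|_{q\to2}\le K^{1/q-1/2}$.

Fix $x$ and $f\ge0$ with $\|f\|_q=1$. Put $u=S(\mathbf 1_x/\pi_x)$ and $v=K^{-1/q}Sf$. Then $\|u\|_2\|v\|_2\le1$ and

$$K^{-1/q}H_{l\tau}f(x)=\langle u,H_{(l-1)\tau}v\rangle .$$

The right side is at most one by Cauchy–Schwarz. By duality, this proves $\rho\le1$ and the case $l=1$. At $l=m$ the left side is at most $\rho^{m-1}$, so Lemma 1 bounds it by $\rho^{l-1}$ for $2\le l\le m$. Maximizing over $f$ and $x$ proves (7). Finally, $M_p\ge1$ and $K\le1/\pi_\star$ give $\rho^{m-1}\ge\pi_\star$, and hence $\rho\ge1/e$. $\square$

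To convert an estimate of $\Delta_p$ into an estimate of $t_p$, we need the distance to cross $\xi$ at a definite rate. Estimates of the following kind are known [4]; we include a proof.

**Lemma 3 (Strict decay).** *For $s,t\ge0$, $\Delta_p(t+s)\le e^{-2\gamma s/(5p)}\Delta_p(t)$.*

*Proof.* Let $\pi f=0$ and $\phi=|f|^{p/2}\operatorname{sgn}f$. We claim that $\|f\|_p^p=\pi\phi^2\le5\operatorname{Var}_\pi\phi$. This is clear if $\pi\phi=0$. Otherwise rescale $f$ so that $\pi\phi=1$. The pointwise inequality $|f-1|\le2|\phi-1|$ gives $1=|\pi(f-1)|^2\le4\operatorname{Var}_\pi\phi$, which proves the claim.

Write $\mathcal E(f,g)=\langle f,(I-P)g\rangle$. Cauchy–Schwarz, applied to $\int_{f(x)}^{f(y)}|z|^{p/2-1}dz$ on each edge, gives $\mathcal E(f,|f|^{p-1}\operatorname{sgn}f)\ge4(p-1)p^{-2}\mathcal E(\phi,\phi)$. Therefore

$$\frac d{ds}\Big|_{s=0}\|H_sf\|_p^p\le-2\mathcal E(\phi,\phi)\le-\frac{2\gamma}5\|f\|_p^p .$$

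Apply this along $f=h_{t+s}(x,\cdot)-1$ and integrate. $\square$

## 3 Concentration of products of lagged counts

We first treat independent stationary segments, normalized by the true stationary law. Put $Q=H_\tau$, and associate with (4) the random operator

$$(\hat Qg)(v)=\frac1{\pi_v}\sum_ug(u)F(u,v).$$

It preserves nonnegativity, and reversibility gives $\mathbb E\hat Q=Q$. The noise level is

$$\eta=\sqrt{\frac{\tau+t_{\rm hit}}{N\tau}},\qquad\text{so that}\quad K/N\le\eta^2 .$$

For a random function $Z$ on a probability space $(E,\mu)$, write $[\![Z]\!]=(\mathbb E\|Z\|_{L^p(\mu)}^p)^{1/p}$. Burkholder's inequality [3], applied at each point of $E$, and Minkowski's inequality show that martingale differences $Z_i$ satisfy

$$\Big[\!\!\Big[\sum_iZ_i\Big]\!\!\Big]\le(p-1)\Big[\!\!\Big[\Big(\sum_iZ_i^2\Big)^{1/2}\Big]\!\!\Big]\le(p-1)\Big(\sum_i[\![Z_i]\!]^2\Big)^{1/2}. \tag{8}$$

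**Lemma 4 (Occupation moments).** *Let $Y$ be stationary. For every state $y$ and every $g\ge0$,*

$$\mathbb E\Big(\frac1{\tau\pi_y}\int_0^\tau g(Y_s)\mathbf 1\{Y_{s+\tau}=y\}\,ds\Big)^p\le2(2pK)^{p-1}Q(g^p)(y). \tag{9}$$

*If $\eta\le1$, then $\ell_u=\pi_u^{-1}\sum_vF(u,v)$ satisfies $(\mathbb E|\ell_u-1|^p)^{1/p}\le C_p\eta$.*

*Proof.* Let $\Lambda$ be the time spent at $y$ during $[0,\tau]$, divided by $\tau\pi_y$. From any initial state, $\mathbb E\Lambda\le K$, by the strong Markov property at $T_y$. Ordering the $k$ time variables and using the Markov property gives Kac's bound $\mathbb E\Lambda^k\le k!K^k$. Hence $\mathbb Ee^{\Lambda/(2K)}\le2$.

Put $\nu(ds)=(\tau\pi_y)^{-1}\mathbf 1\{Y_{s+\tau}=y\}\,ds$, $b(s)=\nu([s,\tau])$ and $\alpha=1/(2pK)$. Since $\int_0^\tau e^{-\alpha b}d\nu\le1/\alpha$, Hölder's inequality gives

$$\Big(\int_0^\tau g(Y_s)\,\nu(ds)\Big)^p\le\alpha^{1-p}\int_0^\tau g(Y_s)^pe^{b(s)/(2K)}\,\nu(ds).$$

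Given the path up to time $s+\tau$, the exponential has mean at most two. Taking expectations and using reversibility proves (9).

For the second claim, $\varphi(z)=\mathbb E_zT_u$ solves $(P-I)\varphi=\mathbf 1_u/\pi_u-1$. Thus

$$\varphi(Y_s)-\int_0^s\big(\mathbf 1\{Y_r=u\}/\pi_u-1\big)\,dr$$

is a martingale. Divide $[0,N\tau]$ into $J=\lfloor N\tau/t_{\rm hit}\rfloor$ equal intervals, whose length lies in $[t_{\rm hit},2t_{\rm hit}]$. Use (9) with $g=1$ and with this length as the lag; the corresponding $K$ is at most two. Each martingale increment then has $L^p$ norm at most $C_pt_{\rm hit}$. By (8) and $0\le\varphi\le t_{\rm hit}$, the variable $N\tau(\ell_u-1)$ has $L^p$ norm at most $C_pt_{\rm hit}\sqrt J$. $\square$

The first factors of the product produce functions supported on few states, and their $\ell^p$ norms are too large to be useful. We measure these functions by their averages along a path. Let $Y'$ be a stationary path independent of the data, and set

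$$Ag=\frac1\tau\int_0^\tau g(Y'_s)\,ds ,$$

regarded as a function on the probability space of $Y'$. Jensen's inequality and (9) with $g=1$ give

$$\|Ag\|_p\le\|g\|_p,\qquad\|A\|_{1\to p}=\max_y\|A(\mathbf 1_y/\pi_y)\|_p\le C_pK^{1/q}. \tag{10}$$

**Proposition 1 (One factor).** *Suppose $\eta\le c_p$. Let $g\ge0$, and let $B$ be a linear map from $\mathbb R^d$ to $L^p(E,\mu)$ that preserves nonnegativity. Then*

$$[\![B(\hat Q-Q)g]\!]\le C_p\eta\Big(\|BQg\|_p+K^{-1/q}\|B\|_{1\to p}\|Ag\|_p\Big), \tag{11}$$

$$[\![(\hat Q-Q)g]\!]\le C_p\eta\|g\|_p. \tag{12}$$

*Proof.* Put $b_v=B(\mathbf 1_v/\pi_v)$ and $\bar b_u=\sum_vQ(u,v)b_v$. These are nonnegative functions on $E$ of norm at most $\|B\|_{1\to p}$. For $0\le i<N$, define

$$U_i=\frac1{N\tau}\int_{i\tau}^{(i+1)\tau}g(Y_s)\,b_{Y_{s+\tau}}\,ds,\qquad V_i=\frac1{N\tau}\int_{i\tau}^{(i+1)\tau}g(Y_s)\,\bar b_{Y_s}\,ds .$$

Then $B\hat Qg=\sum_iU_i$, while

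$$\sum_iV_i=\sum_u\ell_u\pi_ug(u)\bar b_u,\qquad BQg=\sum_u\pi_ug(u)\bar b_u .$$

Write $a=\|BQg\|_p$. The terms of the last sum are nonnegative. Lemma 4 and Minkowski's inequality at each point of $E$ therefore yield

$$\Big[\!\!\Big[\sum_iV_i-BQg\Big]\!\!\Big]\le C_p\eta a. \tag{13}$$

It remains to bound $z=[\![\sum_i(U_i-V_i)]\!]$. The difference $U_i-V_i$ is determined by the path up to time $(i+2)\tau$, and it has mean zero given the path up to time $i\tau$. The even and odd indices thus give two martingales. Put $W_i=U_i+V_i\ge|U_i-V_i|$. Interpolation of sequence norms gives

$$\Big(\sum_iW_i^2\Big)^{1/2}\le\Big(\sum_iW_i\Big)^{1-q/2}\Big(\sum_iW_i^p\Big)^{q/(2p)}.$$

Choose $w$ such that $[\![W_i]\!]\le K^{1/q}w/N$ for every $i$. By (13), $[\![\sum_iW_i]\!]\le z+C_pa$. Now (8) and Hölder's inequality give

$$z\le C_p(z+a)^{1-q/2}\big((K/N)^{1/q}w\big)^{q/2}\le C_p\eta(z+a+w).$$

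The quantity $z$ is finite, so for small $\eta$ it can be absorbed on the left. Together with (13), this proves

$$[\![B(\hat Q-Q)g]\!]\le C_p\eta(a+w).$$

Minkowski's inequality on $E$ and stationarity give $[\![W_i]\!]\le2\|B\|_{1\to p}\|Ag\|_p/N$, which proves (11).

For (12), take $B=I$. Summing (9) against $\pi_y$ gives $[\![U_i]\!]\le C_pK^{1/q}\|g\|_p/N$. Also $\bar b_u=h_\tau(u,\cdot)$ is a density bounded by $K$, so its norm is at most $K^{1/q}$, and $V_i$ obeys the same bound. We may therefore take $w=C_p\|g\|_p$. Since $a\le\|g\|_p$, this proves (12). $\square$

The second term in (11) involves both the size of the input and the smoothing still to come. Lemma 2 makes their product comparable to the final size, wherever the factor occurs.

**Proposition 2 (The product).** *Let $\hat Q_1,\dots,\hat Q_m$ be independent copies of $\hat Q$. If $m-1\ge\log(1/\pi_\star)$ and $\eta\sqrt m\le c_p$, then for every $x$,*

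$$[\![\hat Q_m\cdots\hat Q_1(\mathbf 1_x/\pi_x)-h_{m\tau}(x,\cdot)]\!]\le C_p\eta\sqrt m\,M_p(m\tau).$$

*Proof.* Put $g_0=\mathbf 1_x/\pi_x$, $g_j=\hat Q_jg_{j-1}$ and $e_j=(\hat Q_j-Q)g_{j-1}$. The $g_j$ are nonnegative, the $e_j$ are martingale differences, and

$$g_j=Q^jg_0+\sum_{i=1}^jQ^{j-i}e_i. \tag{14}$$

Set $B_0=A$, and $B_l=Q^l$ for $l\ge1$. With $\rho$ from Lemma 2, set $\beta_l=K^{1/q}\rho^{l-1}$ for $0\le l\le m$. Thus $\beta_m=M_p(m\tau)$. By (7) and (10),

$$\|B_l\|_{1\to p}\le C_p\beta_l,\qquad\|B_lQ^kf\|_p\le\|B_{l+k}f\|_p\quad(k\ge0,\ f\in\mathbb R^d). \tag{15}$$

Consider the finite quantity

$$\Psi=\max\big\{[\![B_lg_j]\!]/\beta_{j+l}:\ j,l\ge0,\ j+l\le m\big\}.$$

For $i\ge1$ and $0\le k\le m-i$, apply (11) with $B=B_k$, conditionally on $g_{i-1}$. This gives

$$[\![B_ke_i]\!]\le C_p\eta\big([\![B_{k+1}g_{i-1}]\!]+\rho^{k-1}[\![B_0g_{i-1}]\!]\big)\le C_p\eta\Psi\beta_{i+k}. \tag{16}$$

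The last step uses $\rho^{k-1}\beta_{i-1}=\rho^{-2}\beta_{i+k}$ and $\rho\ge1/e$.

Apply $B_l$ to (14), and use (8), (15), (16) and $\|g_0\|_1=1$. We obtain

$$[\![B_lg_j]\!]\le C_p\beta_{j+l}+C_p\eta\sqrt m\,\Psi\beta_{j+l}.$$

Hence $\Psi\le C_p+C_p\eta\sqrt m\,\Psi$. For small $\eta\sqrt m$, this implies $\Psi\le C_p$.

Now take $j=m$ in (14). By (8) and (16), the terms with $i<m$ contribute at most $C_p\eta\sqrt m\,\beta_m$. The last term $e_m$ is followed by no smoothing and needs a separate bound. Put $s_j=[\![g_j]\!]/\beta_j$. From $g_j=B_1g_{j-1}+e_j$ and (12),

$$s_j\le\Psi+C_p\eta\rho^{-1}s_{j-1}\le\Psi+s_{j-1}/e$$

for small $\eta$. Since $s_0\le1/\pi_\star\le e^{m-1}$, it follows that $s_{m-1}\le2\Psi+1$. Another use of (12) gives $[\![e_m]\!]\le C_p\eta\beta_m$. As $Q^mg_0=h_{m\tau}(x,\cdot)$, the proof is complete. $\square$

We next return to a single trajectory with unknown stationary law.

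**Proposition 3 (Estimating the transition density).** *Let $t>0$ and $n\ge C_p(t+t_{\rm hit})\varepsilon^{-2}\log^3(n/\delta)$. From any initial law, with probability at least $1-\delta$,*

$$\max_x\|\hat h_t(x,\cdot)-h_t(x,\cdot)\|_p\le\varepsilon M_p(t),\qquad\max_u|\hat\pi_u/\pi_u-1|\le\varepsilon .$$

*Proof.* For a large enough constant, the hypothesis and (3) give $\tau\le L$, $1/\pi_\star\le n$ and $m-1\ge\log(1/\pi_\star)$. They also give

$$m\eta^2\le12m^2R(t+t_{\rm hit})/n\le c_p\varepsilon^2,$$

with $c_p$ as small as we wish, and they make $L$ a large multiple of $mt_{\rm hit}$.

Each retained segment follows a discarded interval of length $L$. By (2) and (3), the segments can be coupled with independent stationary segments, except with probability

$$e^{-n/6}+mR\,\pi_\star^{-1}e^{-L/t_{\rm hit}}\le\delta/2 .$$

We work with the independent segments.

Let $\tilde h$ be the product (5) with $\pi$ in place of $\hat\pi$, and put $\sigma(x,y)=(\mathbb E|\tilde h(x,y)-h_t(x,y)|^p)^{1/p}$. Row $x$ of $\tilde h$ is the product in Proposition 2, so $\|\sigma(x,\cdot)\|_p\le C_p\eta\sqrt m\,M_p(t)$. In each group, the error at $(x,y)$ exceeds $2\sigma(x,y)$ with probability at most $1/4$.

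By Lemma 4 and independence, the group average of $\ell_u$ has mean one and variance at most $C\eta^2/m$. It lies within $C\eta/\sqrt m$ of one with probability at least $3/4$. Hoeffding's inequality shows that all the medians satisfy these bounds, except with probability $2d^2e^{-R/8}\le\delta/2$.

On this event, $|\hat\pi_u/\pi_u-1|\le C\eta/\sqrt m$ for all $u$. The product (5) has nonnegative factors and contains $\hat D^{-1}$ exactly $m+1$ times. Replacing $\pi$ by $\hat\pi$ thus multiplies each entry, and each median, by a factor within $C\eta\sqrt m$ of one. Consequently

$$|\hat h_t(x,y)-h_t(x,y)|\le C\sigma(x,y)+C\eta\sqrt m\,h_t(x,y).$$

Taking norms in $y$ finishes the proof. $\square$

*Proof of Theorem 1.* Apply Proposition 3 with accuracy $\varepsilon'=c\varepsilon$ and failure probability $\delta/n^2$ at every grid time $t\le2t_{\rm hit}/\xi$. Here $c$ is a small constant depending on $p$ and $\xi$, and condition (1) permits this choice. Since $M_p\le1+\Delta_p$, with probability at least $1-\delta$ all these times satisfy

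$$|\hat\Delta_p(t)-\Delta_p(t)|\le3\varepsilon'(1+\Delta_p(t)).$$

We have $\Delta_p(t_p)=\xi$ and $\gamma t_p\ge\log(1/\xi)$. Lemma 3 therefore gives

$$\Delta_p(t)\ge\xi^{1-\varepsilon/(5p)}\ \text{ if }t\le(1-\varepsilon/2)t_p,\qquad\Delta_p(t)\le\xi^{1+\varepsilon/(5p)}\ \text{ if }t\ge(1+\varepsilon/2)t_p .$$

For small $c$, we obtain $\hat\Delta_p(t)>\xi$ at the grid times considered in the first range, and $\hat\Delta_p(t)\le\xi$ at those in the second. Moreover, $\frac12\log(1/\xi)\le t_p\le t_{\rm hit}/\xi$. So (1) makes the grid spacing at most $\varepsilon t_p/2$, and the times considered extend beyond $(1+\varepsilon)t_p$. Hence $|\hat t_p-t_p|\le\varepsilon t_p$. For $p=\infty$, use $\hat t_\infty(\xi)=2\hat t_2(\sqrt\xi)$. $\square$

We close the section with the comparison to discrete time. Suppose that $P$ is reversible with nonnegative spectrum, as holds for lazy chains. Let $t^{\rm disc}$ be the least integer $k$ with $\max_{x,y}|P^k(x,y)/\pi_y-1|\le\xi$. Then

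$$|t^{\rm disc}-t_\infty|\le1+b,\qquad b=\log\frac1{\xi\pi_\star\gamma}. \tag{17}$$

Indeed, both uniform distances are attained on the diagonal, where the spectral weights are nonnegative and sum to at most $1/\pi_\star$. For $0\le\lambda\le1$ we have $(1-\lambda)^k\le e^{-\lambda k}$, so $t^{\rm disc}\le t_\infty+1$. We also have $e^{-\lambda(k+b)}\le(1-\lambda)^k+e^{-b}$, as one sees by comparing $\lambda$ with $b/(k+b)$. Hence $\Delta_\infty(t^{\rm disc}+b+1)\le e^{-\gamma}\xi(1+\gamma)\le\xi$.

## 4 Stopping rules and optimality

*Proof of Theorem 2.* We work in discrete time. There are states $x\ne y$ with

$$\mathbb P_x(T_y\ge t_{\rm hit}/2)\ge1/2. \tag{18}$$

Otherwise every target would be hit within $b=\lceil t_{\rm hit}/2\rceil-1$ steps with probability greater than $1/2$ from every state. This would give $t_{\rm hit}\le2b$, a contradiction.

(a) Let $k=\lceil\log_2(2/\delta)\rceil$. Observe the chain until it has covered the state space $2k$ times in succession, and let $S$ be the elapsed time. Each pair of covers contains a first visit to $x$ and a later visit to $y$. By (18) and the strong Markov property, $\mathbb P(2S<t_{\rm hit})\le2^{-k}\le\delta/2$.

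Now take the least $n\ge1$ satisfying the condition in (1) with $2S$ in place of $t_{\rm hit}$ and $\delta/2$ in place of $\delta$. Apply Theorem 1 to the next $n$ transitions. This proves correctness. A cover lasts more than $j\lceil2t_{\rm hit}\rceil$ steps with probability at most $d2^{-j}$. Thus $S\le Ct_{\rm hit}\log^2(d/\delta)$ with probability at least $1-\delta$, which gives the length bound.

(b) Form $P_\alpha$ by replacing row $y$ with $(1-\alpha)\mathbf 1_y+\alpha P(y,\cdot)$. This chain is irreducible and reversible, and its stationary mass $\pi^\alpha_x$ at $x$ tends to zero as $\alpha\downarrow0$. Its distance to equilibrium satisfies $\Delta_p(t)\ge e^{-t}(\pi_x^\alpha)^{-1/q}-1$. Hence $t_p(P_\alpha)\to\infty$.

Start at $x$. The two trajectories have the same law up to time $T_y$. For any fixed $b$, the event of stopping by time $T_y$ with output at most $b$ is an error under $P_\alpha$ when $\alpha$ is small. It therefore has probability at most $0.1$ under $P$. Let $b\to\infty$ and combine the result with (18).

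(c) We use the two-state case of the hard pair in [10]. Let $\pi=(a,1-a)$ and $P_r=(1-r)I+r\mathbf 1\pi$, and compare $r=s$ with $r=(1+8\varepsilon)s$. Since $t_p(P_r)$ is proportional to $1/r$, the two intervals of acceptable outputs are disjoint.

For $v=(1+8\varepsilon)u\le1/3$,

$$\operatorname{KL}(\operatorname{Ber}(u)\|\operatorname{Ber}(v))\le\frac{(u-v)^2}{v(1-v)}\le128\varepsilon^2u .$$

Started at the second state, $P_s$ occupies the first with probability at most $a$ at all times. The divergence between the trajectory laws is therefore at most $256nas\varepsilon^2$. If $n\le1/(2048as\varepsilon^2)$, Pinsker's inequality bounds their total variation distance by $1/4$. Success with probability $2/3$ on both would require distance at least $1/3$. $\square$

## 5 Lower bounds below ℓ² and without reversibility

For $p>1$, the hard chain has a large reservoir, a sticky state and a path. The sticky state determines the mixing time. Mass on the path disappears faster in the long run, but its $\ell^p$ norm initially decays more slowly. A very weak edge from the sticky state to the path lets the chain use both delays. In the reversible case this relies on the difference between $\ell^p$ and $\ell^2$ decay rates for a biased walk, which is familiar from regular trees [9].

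*Proof of Theorem 3 for $p>1$.* Let $k\to\infty$, and fix $a=1/20$. Consider states $\{0,z,1,\dots,k\}$ with integer weights $w_0=W=2^{bk}$ and $w_z=1$. The integer constant $b\ge3$ is chosen below. The path is defined as follows.

- For part (a), take $w_j=4^{j-1}$. For $1\le j<k$, set $P(j,j+1)=4a$ and $P(j+1,j)=a$. Set $P(k,0)=4a$ and $P(0,k)=4aw_k/W$. Put $r=a(5-4^{1/p}-4^{1/q})$. For $1<p<2$, we have $0<r<a$.
- For part (b), take $w_j=1$. For $1\le j<k$, set $P(j,j+1)=2a$. Set $P(k,0)=2a$ and $P(0,1)=2a/W$. Put $r=0$.

In both cases fix $\lambda\in(r,a)$, and set

$$P(z,0)=\lambda,\qquad P(0,z)=\lambda/W,\qquad P(z,1)=P(1,z)=\zeta .$$

The remaining probability is placed on the diagonal. We compare $\zeta=0$ with $\zeta=e^{-\kappa k}$, where $\kappa=(\lambda-r)/3$. Both chains have stationary law $\pi_i=w_i/d$, where $d=\sum_iw_i$, and $\pi_0\to1$. In part (a) they are reversible.

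To make the stationary law uniform, replace state $i$ by $w_i$ copies, and move from a copy of $i$ to each copy of $j$ with probability $P(i,j)/w_j$. The resulting $d$-state matrix is doubly stochastic, and it is symmetric in part (a). Its positive powers are obtained from those of $P$ by the same rule. Consequently its distance $\Delta_p(t)$ differs from that of $P$ by at most $2e^{-t}d^{1/q}$. This tends to zero at all times

$$t\ge t_0:=\lambda^{-1}\log(2d^{1/q}/\xi),$$

so we may compute with $P$. The ratio $t_0/k$ converges to a constant, which can be made large by choosing $b$ large.

*Mixing without the weak edge.* Let $\zeta=0$, and work in continuous time. On the path, the generator killed at $0$ maps the function $j\mapsto2^{-j}$ to at most $-a$ times that function. Thus

$$\mathbb P_z(T_0>t)=e^{-\lambda t},\qquad\mathbb P_j(T_0>t)\le2^ke^{-at}\quad(1\le j\le k). \tag{19}$$

The time reversal, with semigroup $H^*_t$, satisfies the same bounds. Choose $b$ so large that $t_0\ge2k$, $2^ke^{-at_0}\le e^{-\lambda t_0}$ and $2^ke^{-at_0/2}\to0$.

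Split $h_{t_0}(x,\cdot)$ according to whether $0$ has been visited. The part without a visit has mass at most $e^{-\lambda t_0}$. Its $\ell^p$ norm is therefore at most $e^{-\lambda t_0}d^{1/q}=\xi/2$.

The other part tends to one uniformly. Indeed, stationarity gives $h_s(0,y)\le1/\pi_0$ for all $s$ and $y$, and hence $H_s^*(0,0)=H_s(0,0)\ge2-1/\pi_0$. By (19) for the reversal, $h_s(0,y)=H^*_s(y,0)/\pi_0\ge1-o(1)$ for $s\ge t_0/2$. Finally, $\mathbb P_x(T_0\le t_0/2)\to1$ uniformly in $x$. We conclude that $\Delta_p(t_0)\le\xi/2+o(1)$, so $t_p\le t_0$ for large $k$.

*Mixing with the weak edge.* Let $\zeta=e^{-\kappa k}$. Define $f(j)=w_j^{-1/q}$ on the path and $f=0$ elsewhere, so that $\|f\|_q=(k/d)^{1/q}$. We claim that, for a constant $c_1>0$,

$$H_kf(1)\ge c_1e^{-(r+\zeta)k}. \tag{20}$$

In part (b), this holds because a Poisson process of rate $2a$ makes fewer than $k$ jumps by time $k$ with probability tending to one.

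In part (a), let $G$ be the generator of the walk on $\mathbb Z$ with right rate $4a$ and left rate $a$, killed outside $\{1,\dots,k\}$. The restriction of $P-I$ to the path dominates $G-\zeta I$ entrywise. Moreover,

$$\operatorname{diag}(f)^{-1}G\operatorname{diag}(f)=\tilde G-rI,$$

where $\tilde G$ generates the killed walk with right rate $a4^{1/p}$ and left rate $a4^{1/q}$. Since $p<2$, this walk drifts to the right. Started at $1$, its version on $\mathbb Z$ never reaches $0$ with probability $1-4^{1/q-1/p}>0$. It also makes fewer than $k$ jumps by time $k$ with probability tending to one. This proves (20).

For $s\ge1$, we have $H_s(z,1)\ge e^{-1}\zeta e^{-(\lambda+\zeta)s}$, by waiting at $z$ and jumping during the last unit of time. Take $t=t_0+\kappa k$ and $s=t-k$. Since $\zeta t\to0$, (20) gives

$$M_p(t)\ge\frac{H_s(z,1)H_kf(1)}{\|f\|_q}\ge c_2\,k^{-1/q}\,\zeta\,e^{(\lambda-r-\lambda\kappa)k}\ge c_2\,k^{-1/q}e^{\kappa k}\longrightarrow\infty .$$

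Thus $t_p\ge t_0+\kappa k$ for large $k$. The ratio of the two mixing times is bounded away from one.

*Indistinguishability.* Start at a fixed copy of $0$. At any time, each of $z$ and $1$ is occupied with probability at most $2/d$. These are the only rows that differ, and they differ by $\zeta$ in total variation. The trajectory laws are therefore within $4n\zeta/d$ of each other. Since $\zeta=d^{-\kappa/(b\log2)+o(1)}$, this tends to zero for $n\le d^{1+c}$ when $c$ is small. For small $c$, no estimator can then have relative error $c$ with probability $2/3$ on both chains.

*Membership in the classes.* In part (a) with $\zeta=0$, (19) shows that $I-P$, restricted to the complement of $0$, has smallest eigenvalue $\lambda$. Interlacing gives $\gamma\ge\lambda$. The weak edge increases the Dirichlet form, and copying states adds only zero eigenvalues to $P$. Both symmetric chains thus have $\gamma\ge\lambda$.

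In part (b), the reservoir is reached from any state in expected time $O(k)$. Each step from the reservoir starts an excursion of expected length $O(1)$, and this excursion visits any prescribed state with probability $\Omega(1/d)$. Hence $t_{\rm hit}=O(d)$. After a step into the reservoir, the position is uniform on it, and this law is within $o(1)$ of stationarity. The discrete total variation mixing time $t_{\rm mix}$ is therefore $O(k)=O(\log d)$. The bound $\gamma_{\rm ps}\ge1/(2t_{\rm mix})$ of [11, Proposition 3.4] completes the proof. $\square$

The endpoint $p=1$ follows from the birthday obstruction used in distribution testing; see [2].

*Proof of Theorem 3 for $p=1$.* Take states $\{z\}\cup[D]$, with $D\to\infty$. For $S\subseteq[D]$, define a symmetric matrix by

$$P_S(y,y')=\frac1{2D}\quad(y\ne y'\text{ in }[D]),\qquad P_S(z,y)=P_S(y,z)=\frac{\mathbf 1\{y\in S\}}{2|S|},$$

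with the remaining probability on the diagonal. Compare $S=[D]$ with a uniformly random set of size $k=\lceil D^{0.9}\rceil$. In both cases $P_S^2(x,y)\ge1/(4D)$ for all $x$ and all $y\in[D]$, so $\gamma\ge1/8$.

The chain $P_{[D]}$ is the lazy walk on a complete graph, and it has $\Delta_1(t)\to2e^{-t/2}$. When $|S|=k$, the chain started at $z$ stays in $S\cup\{z\}$ until its second jump. This set has mass $o(1)$, so $\Delta_1(t)\ge2(1+t/2)e^{-t/2}-o(1)$. The ratio of the mixing times is again bounded away from one.

Observe $n\le D^{1.1}$ transitions from $z$. Under $P_{[D]}$, the number of entries into a state is dominated by $\operatorname{Bin}(n,1/(2D))$, and each holding time is geometric with mean two. With probability $1-o(1)$, every state is therefore visited at most $D^{0.2}$ times. From any starting state, a given edge is crossed with probability $O(1/D+n/D^2)=O(D^{-0.9})$. Thus some edge between $z$ and $[D]$ is crossed twice with probability $O(D^{-0.8})$.

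Fix a trajectory on which the visit bound holds and no such edge is crossed twice. Let $E\subseteq[D]$ be the set of endpoints of its $J\le2D^{0.2}$ transitions between $z$ and $[D]$. Let $n_y$ count its holding steps at $y$, and put $\theta_y=1/D-\mathbf 1\{y\in S\}/k$. The likelihood ratio of the mixture against $P_{[D]}$ is

$$\mathbb P(E\subseteq S)\Big(\frac Dk\Big)^J\cdot\mathbb E\Big[\prod_{y\in[D]}(1+\theta_y)^{n_y}\ \Big|\ E\subseteq S\Big].$$

The factor before the expectation is at least $1-J^2/k$. We have $|\theta_y|\le1/k$, and $\theta_y$ has nonnegative conditional mean for $y\notin E$. Jensen's inequality and $\log(1+\theta)\ge\theta-\theta^2$ bound the expectation below by $\exp(-JD^{0.2}/k-n/k^2)$.

The likelihood ratio is thus at least $1-o(1)$ on an event of probability $1-o(1)$. The two laws have total variation distance $o(1)$, which proves hardness. $\square$

## A Sağlam's inequality in continuous time

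The proof in [12] compares the relative entropies of conditioned walks of different lengths. In continuous time, the entropy argument reduces to one differentiation.

*Direct proof of Lemma 1.* By scaling and continuity, we may assume that $u,v$ are strictly positive unit vectors. Put $a(t)=\langle u,H_tv\rangle$. Fix $t>0$, and for $0\le s\le t$ set

$$f=H_su,\qquad g=H_{t-s}v,\qquad\Phi(s)=\sum_x\pi_xf_xg_x\log\frac{g_x}{f_x}.$$

Differentiating and using detailed balance gives

$$\Phi'(s)=\frac12\sum_{x,y}\pi_xP(x,y)(g_xf_y-f_xg_y)\log\frac{g_xf_y}{f_xg_y}-2a'(t)\ge-2a'(t).$$

The weights $\pi_xf_xg_x/a(t)$ form a probability distribution for every $s$. Jensen's inequality at the two endpoints gives

$$\Phi(t)\le a(t)\log\frac{\|v\|_2^2}{a(t)},\qquad-\Phi(0)\le a(t)\log\frac{\|u\|_2^2}{a(t)}.$$

Integrating over $s$ yields $ta'(t)\ge a(t)\log a(t)$. This says that $t^{-1}\log a(t)$ is nondecreasing, which is the claim. $\square$
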